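# Which Clusters Survive in the Optimal Normalized Cut? A Sharp Eigengap Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability theorem of Meilă, Shortreed and Xu says that a clustering whose integrality gap is small compared with the eigengap $\Delta_K=\lambda_K-\lambda_{K+1}$ is close to the optimal normalized cut, on average over its $K$ clusters. We determine how far this can be improved to a statement about individual clusters. Assume that the gap, measured in operator norm, is at most $\varepsilon\Delta_K$, and that the cluster volumes are within a factor $R$ of each other. If

$$\Delta_K>\frac{2R}{R+1}\,(1-\lambda_K)$$

with a fixed relative margin, then the optimum reproduces any $j$ clusters with total error $O(\varepsilon j+1/\Delta_K)$, independently of $K$. Examples with any prescribed $0\le\lambda_{K+1}<\lambda_K<1$ show that both terms are necessary and that the threshold is exact. When the inequality fails, the optimum can destroy a number of clusters linear in $K$, for every fixed $\varepsilon>0$.

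## 1 Introduction

Spectral clustering is usually justified as a relaxation of the multiway normalized cut (MNCut). [Meilă et al., 2005] showed that the relaxation also provides a guarantee. If the MNCut of a clustering is near the spectral lower bound, relative to the eigengap, then that clustering is near the unknown optimal one. The similarity matrix need not be close to block diagonal.

This guarantee is an average. With many clusters, it allows a fixed fraction of them to have no counterpart at all in the optimal clustering. Can that happen when the given clustering fits the principal eigenvectors well in every direction?

We show that the answer depends on a threshold for the eigengap. Above the threshold, the number of clusters that can be lost is of order $1/\Delta_K$, whatever the value of $K$. At or below it, the optimum may dissolve arbitrarily many clusters and hand their points to the others.

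Section 2 gives the notation, and section 3 defines the errors of single clusters and the operator norm gap. Section 4 states the results, section 5 constructs the examples, and section 6 compares with earlier work. The remaining proofs follow the references.

## 2 Spectral clustering: notation and background

Let $S$ be a symmetric nonnegative $n\times n$ similarity matrix, with self-similarities allowed. Node $i$ has volume $D_i=\sum_jS_{ij}>0$, and we write $|A|=\sum_{i\in A}D_i$ for the **volume** of a set of nodes. For sets of cluster indices, $|J|$ is the cardinality. Let $\mathrm{Cut}(A,B)=\sum_{i\in A,j\in B}S_{ij}$.

All norms and projections refer to $\langle f,g\rangle=\sum_iD_if_ig_i$, and $\Pi_U$ is the orthogonal projection on a subspace $U$. The stochastic matrix $P_{ij}=S_{ij}/D_i$ is self-adjoint, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_i$. Fix $2\le K<n$, assume $\lambda_K>\lambda_{K+1}$, and put

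$$V=\mathrm{span}(v_1,\dots,v_K),\quad \mu=1-\lambda_K,\quad \gamma=1-\lambda_{K+1},\quad \Delta=\Delta_K=\gamma-\mu,\quad \beta=\mu/\gamma .$$

A clustering $\mathcal C=\{C_1,\dots,C_K\}$ is a partition of the nodes into $K$ nonempty sets. Its *imbalance* is $\max_k|C_k|/\min_k|C_k|$. Let $\chi_A=1_A/\sqrt{|A|}$, and let $W$ be the span of the $\chi_{C_k}$. Then

$$\mathrm{MNCut}(\mathcal C)=\sum_k\frac{\mathrm{Cut}(C_k,C_k^c)}{|C_k|}=K-\sum_k\langle\chi_{C_k},P\chi_{C_k}\rangle .$$

A minimizer is called *optimal* and denoted $\mathcal C^*$. The integrality gap is $\mathrm{gap}(\mathcal C)=\mathrm{MNCut}(\mathcal C)-K+\sum_{i\le K}\lambda_i$. The numbers $a_i=\|\Pi_Wv_i\|^2$ sum to $K$, so

$$\mathrm{gap}(\mathcal C)=\sum_{i\le K}(\lambda_i-\lambda_K)(1-a_i)+\sum_{i>K}(\lambda_K-\lambda_i)a_i. \tag{1}$$

Two clusterings are compared through

$$M_{kA}=\frac{|C_k\cap A|^2}{|C_k|\,|A|},\qquad d(\mathcal C,\mathcal C')=1-\frac1K\sum_k\sum_{A\in\mathcal C'}M_{kA}.$$

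Theorem 1 of [Meilă et al., 2005] gives $d(\mathcal C,\mathcal C')\le3g/\Delta$ when both gaps are at most $g<\Delta$.

A standard argument gains a factor of order $K$. We have $2Kd=\|\Pi_W-\Pi_{W'}\|_F^2$ [Bach and Jordan, 2004], and (1) gives $\|\Pi_W-\Pi_V\|_F^2\le2g/\Delta$. By the triangle inequality,

$$Kd(\mathcal C,\mathcal C')\le4g/\Delta. \tag{2}$$

## 3 Stability of individual clusters

The *error of cluster $k$* in a clustering $\mathcal C'$ is

$$e_k(\mathcal C')=1-\max_{A\in\mathcal C'}M_{kA}.$$

It is 0 when $C_k$ is a cluster of $\mathcal C'$, and near 1 when no cluster of $\mathcal C'$ resembles $C_k$. This way of comparing sets is used in [Sinop, 2016]. Lemma 6 shows that $Kd\le\sum_ke_k\le3Kd$, so $d$ is essentially the mean error.

A conclusion about each cluster requires a hypothesis that is not itself an average. The second sum in (1) is the trace of a positive semidefinite form on $W$. We use its largest eigenvalue,

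$$\mathrm{gap}_\infty(\mathcal C)=\max_{w\in W,\ \|w\|=1}\ \sum_{i>K}(\lambda_K-\lambda_i)\langle w,v_i\rangle^2 .$$

This can be computed from $S$ and $\mathcal C$. The first sum in (1) is at most $\mu/\Delta$ times the second, so

$$\mathrm{gap}_\infty\le\mathrm{gap}\le K\,\mathrm{gap}_\infty/(1-\beta).$$

Like the gap, $\mathrm{gap}_\infty$ can vanish when the off-diagonal blocks of $S$ are large.

If $\mathrm{gap}_\infty(\mathcal C)\le\varepsilon\Delta$, then (2) yields

$$\sum_{k=1}^Ke_k(\mathcal C^*)\le\frac{12\,\varepsilon K}{1-\beta}. \tag{3}$$

The question is whether this total can be concentrated on a small proportion of the clusters.

## 4 The threshold

For $R\ge1$ define

$$\beta_R=\frac{R+1}{3R+1}.$$

It decreases from $1/2$, for equal volumes, towards $1/3$. The condition $\beta<\beta_R$ is the inequality displayed in the abstract.

**Theorem 1 (Local stability).** *Let $\mathcal C$ have imbalance at most $R$ and $\mathrm{gap}_\infty(\mathcal C)\le\varepsilon\Delta$. Assume $\beta\le\beta_R-\kappa$ for some $\kappa>0$. If $\mathrm{MNCut}(\mathcal C')\le\mathrm{MNCut}(\mathcal C^*)+t$, then for every $J\subseteq\{1,\dots,K\}$,*

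$$\sum_{k\in J}e_k(\mathcal C')\le c_\kappa\Big(\varepsilon|J|+\frac{1+t}{\Delta}\Big),$$

*where $c_\kappa=O(\kappa^{-6})$ depends only on $\kappa$.*

In particular, for any $x>2c_\kappa\varepsilon$, at most $2c_\kappa/(x\Delta)$ clusters have $e_k(\mathcal C^*)\ge x$. The bound (3) allows a number of order $\varepsilon K/x$.

For nearly block diagonal matrices, no assumption on the volumes is needed.

**Corollary 2.** *Suppose $\mathrm{Cut}(C_k,C_k^c)/|C_k|\le\gamma/\Upsilon$ for all $k$, where $\Upsilon\ge8$. Then $\sum_{k\in J}e_k(\mathcal C^*)\le c\,(|J|/\Upsilon+1/\gamma)$ for all $J$, with $c$ an absolute constant.*

**Proof.** If $w$ takes the value $w_k$ on $C_k$, then

$$\langle w,(I-P)w\rangle=\sum_{k<l}\mathrm{Cut}(C_k,C_l)(w_k-w_l)^2\le(2\gamma/\Upsilon)\|w\|^2 .$$

Hence both $\mu$ and $\mathrm{gap}_\infty$ are at most $2\gamma/\Upsilon$. So $\beta\le1/4$ and $\Delta\ge3\gamma/4$. Apply Theorem 1 with $\kappa=1/12$ and $\varepsilon=3/\Upsilon$. ∎

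We turn to the lower bounds. Fix $0\le\lambda'<\lambda<1$, $R\ge1$ and $0<\varepsilon\le1$. An *instance of type* $(\lambda,\lambda',R,\varepsilon)$ is a pair $(S,\mathcal C)$, with any number $K$ of clusters, such that $\lambda_K=\lambda$, $\lambda_{K+1}=\lambda'$, the imbalance is at most $R$, and $\mathrm{gap}_\infty(\mathcal C)\le\varepsilon\Delta$.

**Theorem 3 (The threshold is exact).** *Assume $\beta\ge\beta_R$. For every $\xi>0$ there is an $N$ with the following property. For every $m\ge1$ there is an instance of type $(\lambda,\lambda',R,\varepsilon)$ with $K=m(N+1)$, and a set $J$ of $m$ clusters, such that every optimal clustering satisfies*

$$\sum_{k\in J}e_k(\mathcal C^*)\ge(1-\xi)m .$$

**Theorem 4 (Both terms are necessary).** *For every sufficiently large $K$ there are two instances of type $(\lambda,\lambda',1,\varepsilon)$ with $K$ clusters such that, for every optimal clustering:*

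*(a) in the first, at least $\max\{1,\lambda/(96\Delta)\}$ clusters have $e_k(\mathcal C^*)\ge1/2$;*

*(b) in the second, all clusters have $e_k(\mathcal C^*)\ge\varepsilon/4$.*

**Corollary 5.** *Let $\Lambda(j)$ be the supremum of $\sum_{k\in J}e_k(\mathcal C^*)$ over instances of type $(\lambda,\lambda',R,\varepsilon)$, optimal clusterings, and sets $J$ of size $j\ge1$. Then*

$$\Lambda(j)=j\quad\text{if }\beta\ge\beta_R,\qquad\qquad \Lambda(j)\asymp\min\{j,\ \varepsilon j+1/\Delta\}\quad\text{if }\beta<\beta_R,$$

*with implied constants depending only on $\beta_R-\beta$.*

**Proof.** The first case is Theorem 3. In the second, the upper bound follows from Theorem 1 and $e_k\le1$. For the lower bound take the better of the two instances of Theorem 4, noting that $\beta<1/2$ and $\lambda'\ge0$ imply $\lambda>1/2$. ∎

## 5 Examples

In each example we choose volumes $D_i$ and a self-adjoint $P$ with nonnegative entries and $P1=1$. Then $S_{ij}=D_iP_{ij}$ is a similarity matrix with these volumes. We write $\Pi_1$ for the projection on the constants.

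### 5.1 Dissolving clusters

This is the instance for Theorem 3. Informally, a cluster pays $\Delta$ per unit of relative volume that it gives away, while the clusters that receive this volume can gain $2\mu-\Delta$ per unit. If the receivers are $R$ times smaller, the exchange breaks even when $R(2\mu-\Delta)=\Delta$, that is, when $\beta=\beta_R$.

Assume $\beta\ge\beta_R$ and put $\zeta=\varepsilon/3$. Since $R(2\mu/\Delta-1)\ge1$, we can fix $\sigma\in(1/2,\mu/\Delta)$ with

$$c_0=\frac{R(2\sigma-1)}{1-\zeta}-1>0 .$$

For large $N$ let $\rho=R/((1-\zeta)N-R\zeta)$ and $\omega=N\rho$. Then $\omega$ is bounded as $N$ grows, and $\omega(2\sigma-1)-1\ge c_0$.

The nodes form $m$ identical blocks. A block has $N$ *receivers* $r_1,\dots,r_N$ of volume 1. It also has $N$ pairs $Z_i=\{z_i',z_i''\}$, whose nodes have volumes $(1-\zeta)\rho$ and $\zeta\rho$. Within a block put $Z=\bigcup_iZ_i$ and $g_i=1_{\{r_i\}}+\sigma1_{Z_i}$.

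Let $V$ be spanned by the functions $1_Z,g_1,\dots,g_N$ of all blocks, so $\dim V=K=m(N+1)$. It contains the span $G$ of the block indicators. Define

$$P=\mu\Pi_G+\Delta\Pi_V+\lambda'I .$$

The eigenvalues are 1 on $G$, $\lambda$ on $V\ominus G$, and $\lambda'$ on $V^\perp$.

**The entries are nonnegative.** In one block, $V$ is the orthogonal sum of the line through $1_Z$, the line through the indicator $1_r$ of all receivers, and $\{\sum a_ig_i:\sum a_i=0\}$. With $g=\sum_ig_i$, and $i(x)$ the index of node $x$, this gives

$$\frac{(\Pi_V)_{xy}}{D_y}=\frac{1_Z(x)1_Z(y)}{N\rho}+\frac{1_r(x)1_r(y)}{N}+\frac{g(x)g(y)}{1+\sigma^2\rho}\Big(1_{i(x)=i(y)}-\frac1N\Big).$$

This can be negative only between a receiver and a node of $Z$, where it is at least $-\sigma/N$. The term $\mu\Pi_G$ contributes $\mu/(N(1+\rho))$ to $P_{xy}/D_y$, which exceeds $\Delta\sigma/N$ for large $N$.

**The clustering.** In each block, $\mathcal C$ has the $N$ clusters $\{r_i,z_i''\}$ and one *source* $Z'=\{z_1',\dots,z_N'\}$. By the choice of $\rho$, the imbalance is exactly $R$.

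Within a block, let $w$ equal $a$ on $Z'$ and $a_i$ on $\{r_i,z_i''\}$. Since $|\sigma-1|\le\sigma$,

$$\Big\|w-a1_Z-\sum_ia_ig_i\Big\|^2\le2\sigma^2\rho\sum_ia_i^2+2\zeta\omega a^2,\qquad \|w\|^2\ge\sum_ia_i^2+(1-\zeta)\omega a^2 .$$

Therefore $\mathrm{gap}_\infty/\Delta\le\max\{2\sigma^2\rho,\ 2\zeta/(1-\zeta)\}\le\varepsilon$ for large $N$.

The proof of Theorem 3 shows that every optimal clustering gives almost all the volume of the sources to the receivers.

### 5.2 Outliers

This is the instance for Theorem 4(a). Fix $H>0$, take $K$ large, and let $\rho=H/K$. Each cluster $C_k$ has volume 1 and three nodes: an *outlier* of volume $\rho$, a *small* node of volume $K^{-2}$, and a *big* node.

Let $Y_k$ consist of the small and the big node, and let $Y=\bigcup_kY_k$. Write $\Pi_Y$, $\Pi_{\rm body}$ and $\Pi_{\rm in}$ for the projections on $\mathrm{span}(1_Y)$, on $\mathrm{span}(1_{Y_1},\dots,1_{Y_K})$, and on the functions supported in $Y$. Define

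$$\begin{aligned}P&=\Pi_1+\lambda(\Pi_{\rm body}-\Pi_Y)+\lambda'(\Pi_{\rm in}-\Pi_{\rm body})\\&=(\Pi_1-\lambda\Pi_Y)+\Delta\Pi_{\rm body}+\lambda'\Pi_{\rm in}.\end{aligned} \tag{4}$$

The first line involves mutually orthogonal projections of ranks $1$, $K-1$ and $K$. So $\lambda_K=\lambda$ and $\lambda_{K+1}=\lambda'$. The second line shows that the entries are nonnegative once $\rho\le\mu$.

If $w\in W$ is orthogonal to the constants, then $1_Yw\in V$ and $\|w-1_Yw\|^2=\rho\|w\|^2$. Hence $\mathrm{gap}_\infty\le\rho$, which tends to 0.

The outliers are a vanishing fraction of the volume. Nevertheless, it pays to collect them in one cluster and to dilute them with the big nodes of several true clusters. With $H=\lambda/(4\Delta)\ge24$, we prove that at least $H-\sqrt{6H}$ big nodes end up together.

Each cluster has $\mathrm{Cut}(C_k,C_k^c)/|C_k|\le\mu+\rho$. Taking $\lambda$ close to 1 therefore shows that the term $1/\gamma$ in Corollary 2 is needed for arbitrarily large $\Upsilon$.

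### 5.3 Blurred labels

This instance proves Theorem 4(b). Let $x=\varepsilon/2$. The nodes are the pairs $(k,l)\in\{1,\dots,K\}^2$, with volumes $(1-x)1_{k=l}+x/K$. Let $\mathcal C$ consist of the rows, let $V$ be spanned by the indicators of the columns, and put

$$P=\mu\Pi_1+\Delta\Pi_V+\lambda'I.$$

By (1), the columns form the unique optimal clustering. For $w\in W$ we have $\|\Pi_Vw\|\ge(1-x)\|w\|$, so $\mathrm{gap}_\infty\le2x\Delta=\varepsilon\Delta$. Every row has error $1-(1-x+x/K)^2\ge\varepsilon/4$.

## 6 Discussion and conclusions

The earlier guarantees that we know of for optimal cuts are of two kinds. The first kind bounds a total distance. This includes [Meilă et al., 2005], the related model-free bounds of [Wan and Meilă, 2016], and the semidefinite bounds of [Meilă and Zhang, 2021]. The last of these yield an optimality interval only when they certify $Kd\le1$.

The second kind proves exact optimality from a condition on every node [Ling and Strohmer, 2020; Boedihardjo et al., 2021]. A single badly placed node can violate such a condition. Theorem 1 tolerates such nodes in every cluster, and still bounds the number of lost clusters independently of $K$.

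Other work studies the output of spectral algorithms, under the hypothesis of Corollary 2. [Peng et al., 2017] recover every cluster when $\Upsilon=\Omega(K^3)$. [Macgregor and Sun, 2022] bound the total error for almost balanced clusters when $\Upsilon$ is a large constant.

The closest work is [Sinop, 2016], from which we take the idea of pairing an operator norm hypothesis with errors of single clusters. For unweighted points, his algorithm recovers every cluster with error $O(\sqrt\varepsilon)$ when $\|\Pi_W-\Pi_V\|^2\le\varepsilon$. Our examples satisfy the volume-weighted form of this hypothesis. They show that no such guarantee holds for the exact minimizer of the MNCut: the clusters are visible in the eigenvectors, and the criterion discards them.

The bounds (2) and (3) use only linear algebra. Theorem 1 also uses $S\ge0$, through a trimming step related to the cut improvement method of [Andersen and Lang, 2008]. We have not optimized $c_\kappa$, and the theorem is meant for large $K$. Our examples use nodes of unequal volume and self-similarities, and we make no claim about narrower classes of matrices.

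Finally, [Meilă et al., 2005] reward a large eigengap when learning $S$. Corollary 5 gives a further reason to do so. An arbitrarily small ratio $\mathrm{gap}_\infty/\Delta$ does not protect individual clusters. The number that can be lost is decided by the size of $\Delta$ relative to $1-\lambda_K$, and then by $\Delta$ itself.

## Proof of Theorem 1

We trim each $C_k$ to a core, and repair $\mathcal C'$ by reuniting every core. Points left without a cluster are all put in one place, at a cost of at most 1. We show that the repair gains an amount proportional to the error of $\mathcal C'$.

Write $p_{kA}=|A\cap C_k|/|C_k|$ and $q_{kA}=|A\cap C_k|/|A|$, so that $M_{kA}=p_{kA}q_{kA}$.

**Lemma 6.** *Let $I$ be a set of cluster indices, let $\mathcal B$ be a family of $|I|$ disjoint nonempty sets, and let $\delta=|I|-\sum_{k\in I,A\in\mathcal B}M_{kA}$. Then*

$$\delta\le\sum_{k\in I}\big(1-\max_{A\in\mathcal B}M_{kA}\big)\le3\delta.$$

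**Proof.** The first inequality is clear. From $2pq\le p^2+q^2$ and $\sum q_{kA}^2\le|I|$ we get $\sum p_{kA}^2\ge|I|-2\delta$. Let $A(k)$ maximize $p_{kA}$. Then

$$\sum_{A\ne A(k)}M_{kA}\le1-p_{kA(k)}\le1-\sum_Ap_{kA}^2.$$

Summing over $k$ gives $\sum_kM_{kA(k)}\ge|I|-3\delta$. ∎

Put

$$\theta=\kappa/8\le1/16,\qquad \eta=\theta^3/20,\qquad c_\kappa=8000/\theta^6 .$$

The theorem is trivial if $J$ is empty or $\varepsilon\ge1/c_\kappa$, so assume neither holds. Set

$$\varepsilon'=4\varepsilon/\theta^2\le\theta,\qquad b=\beta+\varepsilon\le\beta_R-7\theta,\qquad a=3\beta_R-1>0.$$

The threshold enters through the identity

$$1-\beta_R=Ra. \tag{5}$$

We measure cuts in units of $\gamma$. Let $E(f,g)=\langle f,g-Pg\rangle/\gamma$ and $E(f)=E(f,f)$. Let $\mathrm{cut}(A,B)=\mathrm{Cut}(A,B)/\gamma$ and $\mathrm{cut}(A)=\mathrm{cut}(A,A^c)$. Finally let $\phi(A)=\mathrm{cut}(A)/|A|=E(\chi_A)$ and $\phi_k=\phi(C_k)$. We always have $\phi(A)\le1/\gamma$.

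**Lemma 7.** *If $w\in W$ and $h\perp W$, then $E(w)\le b\|w\|^2$, $E(h)\ge(1-\varepsilon)\|h\|^2$, and*

$$E(w+h)\ge E(w)+(1-\theta)E(h)-(4\varepsilon/\theta)\|w\|^2 .$$

*In particular, $\phi_k\le b$.*

**Proof.** For $i>K$ we have $1\le(1-\lambda_i)/\gamma\le(\lambda_K-\lambda_i)/\Delta$. So $w'=w-\Pi_Vw$ satisfies

$$\|w'\|^2\le E(w')\le\varepsilon\|w\|^2.$$

This gives $E(w)\le(\beta+\varepsilon)\|w\|^2$. It also bounds the squared sine of the largest principal angle between $W$ and $V$ by $\varepsilon$. These spaces have equal dimension, so $\|\Pi_Vh\|^2\le\varepsilon\|h\|^2$, and hence $E(h)\ge(1-\varepsilon)\|h\|^2$.

Splitting along $V$ and $V^\perp$,

$$|E(w,h)|\le\beta\sqrt\varepsilon\,\|w\|\|h\|+\sqrt\varepsilon\,\|w\|\sqrt{E(h)}\le2\sqrt\varepsilon\,\|w\|\sqrt{E(h)} .$$

Thus $2|E(w,h)|\le\theta E(h)+(4\varepsilon/\theta)\|w\|^2$. ∎

Let $\tau_k=1-2\phi_k-5\theta\in[0,1]$. Call a set $T\subseteq C_k$ *large* if $|T|>\theta|C_k|$.

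**Lemma 8 (Cores).** *Each $C_k$ has a subset $B_k$ with $|C_k\setminus B_k|\le\varepsilon'|C_k|$ and $\phi(B_k)\le\phi_k+2\varepsilon'$, and with the following property. Let $T\subseteq B_k$, and let $X,X'$ be sets of nodes such that either*

- *$X\cap B_k=B_k\setminus T$ and $X'=X\cup T$, or*
- *$X\cap B_k=T$ and $X'=X\setminus T$.*

*Then*

$$\mathrm{cut}(X')\le\mathrm{cut}(X)-\tau_k|T|+(2/\theta)|T|\cdot1_{T\text{ is large}} .$$

**Proof.** Let $T\subseteq C_k$ with $x=|T|/|C_k|\le2\theta$. Then $1_{C_k\setminus T}=(1-x)1_{C_k}+h$, where $h\perp W$ and $\|h\|^2=x(1-x)|C_k|$. By Lemma 7,

$$\frac{\mathrm{cut}(C_k\setminus T)}{|C_k|}\ge(1-x)^2\phi_k+(1-4\theta)x-\frac{4\varepsilon}\theta\ge\phi_k+(\tau_k+\theta)x-\frac{4\varepsilon}\theta .$$

Among these sets, let $T_k$ minimize $\mathrm{cut}(C_k\setminus T)-\tau_k|T|$, and put $B_k=C_k\setminus T_k$. Comparison with $T=\emptyset$ gives $\mathrm{cut}(B_k)\le(\phi_k+\tau_kx)|C_k|$ for $x=|T_k|/|C_k|$. With the last display, this gives $x\le\varepsilon'$. Hence $\mathrm{cut}(B_k)\le|C_k|$ and

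$$\phi(B_k)\le(\phi_k+x)/(1-x)\le\phi_k+2\varepsilon'.$$

Now let $T\subseteq B_k$. In both cases of the statement, $S\ge0$ implies

$$\mathrm{cut}(X)-\mathrm{cut}(X')\ge\mathrm{cut}(T,B_k\setminus T)-\mathrm{cut}(T,B_k^c)=\mathrm{cut}(B_k\setminus T)-\mathrm{cut}(B_k).$$

If $T$ is not large, then $T_k\cup T$ was a candidate in the minimization, so the right side is at least $\tau_k|T|$. If $T$ is large, the right side is at least $-|C_k|\ge\tau_k|T|-2|T|/\theta$. ∎

Call an index $l$ *regular* if $l\notin J$ and some $A_l\in\mathcal C'$ satisfies

$$M_{lA_l}\ge1-\eta\qquad\text{and}\qquad|\phi(A_l)-\phi_l|\le\theta .$$

Then $p_{lA_l}$ and $q_{lA_l}$ are at least $1-\eta$. So $A_l$ is unique, and different regular indices have different $A_l$. From now on $l$ always denotes a regular index.

Let $I\supseteq J$ be the set of the other indices. Let $\mathcal B$ be the family of the $|I|$ clusters of $\mathcal C'$ other than the $A_l$, let $U$ be their union, and let $\delta$ be as in Lemma 6. For $A\in\mathcal B$ write

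$$\chi_A=u_A+u_A'+h_A,$$

where $u_A$ is in the span of the $\chi_{C_k}$ with $k\in I$, $u'_A$ is in the span of the $\chi_{C_l}$, and $h_A\perp W$. Put $\Xi=\sum_{A\in\mathcal B}E(h_A)$.

**Lemma 9.** *We have $(1-\theta)\delta\le\Xi$ and $|I|\le|J|+5\Xi/\eta$.*

**Proof.** Since $\|u_A\|^2=\sum_{k\in I}M_{kA}$, we have $\delta=\sum_A(\|u'_A\|^2+\|h_A\|^2)$. A set $A\in\mathcal B$ occupies a fraction $p\le\eta$ of a regular cluster $C_l$. This cluster contributes $p^2|C_l|/|A|$ to $\|u_A'\|^2$ and $p(1-p)|C_l|/|A|$ to $\|h_A\|^2$. Hence $\sum_A\|h_A\|^2\ge(1-\eta)\delta$, and Lemma 7 gives the first claim.

By Lemma 6, at most $3\delta/\eta$ indices $k\in I$ have $\max_{A\in\mathcal B}M_{kA}<1-\eta$. Any other $k\in I\setminus J$ has its own $A\in\mathcal B$ with $M_{kA}\ge1-\eta$ and $|\phi(A)-\phi_k|>\theta$.

For such a pair, $\|\chi_A-\chi_{C_k}\|^2\le2\eta$. So the component $w$ of $\chi_A-\chi_{C_k}$ in $W$ has $E(w)\le\eta$. If also $E(h_A)\le\eta$, the triangle inequality for $\sqrt E$ would give $|\sqrt{\phi(A)}-\sqrt{\phi_k}|\le2\sqrt\eta$, and then $|\phi(A)-\phi_k|\le4\sqrt\eta\le\theta$. Therefore $E(h_A)>\eta$.

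Altogether, $|I\setminus J|\le(3\delta+\Xi)/\eta\le5\Xi/\eta$. ∎

Two quantities measure the volume exchanged between the regular clusters and the rest:

$$s=\sum_{k\in I}\frac{|C_k\setminus U|}{|C_k|},\qquad r=\sum_l\frac{|B_l\cap U|}{|C_l|}.$$

They appear with opposite signs in the next two lemmas.

**Lemma 10.** *We have $s\le\delta$ and*

$$\sum_{A\in\mathcal B}\phi(A)-\sum_{k\in I}\phi_k\ge\theta\Xi+Ra(s-r)-2\varepsilon'|I| .$$

**Proof.** By Lemma 7 and $E(u_A')\ge0$,

$$\phi(A)\ge E(u_A)+2E(u_A,u_A')+(1-\theta)E(h_A)-\varepsilon'. \tag{6}$$

The form $Q(u)=b\|u\|^2-E(u)$ is positive semidefinite on the span of the $\chi_{C_k}$, $k\in I$, and its trace is $\sum_{k\in I}(b-\phi_k)$. The $u_A$ are projections of orthonormal vectors, so by Bessel's inequality $\sum_AQ(u_A)$ is at most this trace. As $\sum_A\|u_A\|^2=|I|-\delta$, we obtain

$$\sum_AE(u_A)\ge\sum_{k\in I}\phi_k-b\delta. \tag{7}$$

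For the cross terms we have

$$-\sum_AE(u_A,u'_A)=\sum_A\sum_{k\in I}\sum_l\frac{p_{kA}}{|A|}\,\frac{|A\cap C_l|}{|C_l|}\,\mathrm{cut}(C_k,C_l).$$

Split $A\cap C_l$ into its parts outside and inside $B_l$. Since $p_{kA}/|A|\le1/|C_k|$, the outside parts contribute at most $\varepsilon'\sum_{k\in I}\phi_k\le\varepsilon'|I|/2$. Since $\sum_{k\in I}\mathrm{cut}(C_k,C_l)\le b|C_l|$, the inside parts contribute at most $bX$, where

$$X=\sum_A\frac{\max_{k\in I}p_{kA}}{|A|}\sum_l|A\cap B_l| .$$

We bound $X$ in two ways. First, $p_{kA}/|A|\le1/|C_k|\le R/|C_l|$ gives $X\le Rr$. Second, $1-q_{kA}\ge\sum_l|A\cap B_l|/|A|$ for $k\in I$, so

$$\delta=s+\sum_{k\in I,\,A\in\mathcal B}p_{kA}(1-q_{kA})\ge s+X .$$

Summing (6) and using (7), the left side in the lemma is at least

$$(1-\theta)\Xi-b\delta-2bX-2\varepsilon'|I| .$$

By Lemma 9,

$$(1-\theta)\Xi-b\delta\ge\theta\Xi+(1-3\theta-b)\delta\ge\theta\Xi+(1-\beta_R)(s+X).$$

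Finally, (5) gives $(1-\beta_R)(s+X)-2\beta_RX=Ras-aX\ge Ra(s-r)$. ∎

**Lemma 11.** *Let $A_l'=B_l\cup\big(A_l\setminus\bigcup_{k=1}^KB_k\big)$. Then*

$$\sum_l\big(\phi(A_l)-\phi(A_l')\big)\ge Ra(r-s)-\theta\delta/4 .$$

**Proof.** Put $y_l=|B_l\setminus A_l|$ and, for every $k\ne l$, put $x_{kl}=|A_l\cap B_k|$. Regularity gives $y_l\le\eta|C_l|$ and $\sum_kx_{kl}\le|A_l\setminus C_l|\le2\eta|C_l|$. Also

$$|A_l'|=|A_l|+y_l-\sum_kx_{kl},\qquad 1-\theta\le|A_l'|/|C_l|\le1+\theta .$$

Call the pair $(k,l)$ large if $x_{kl}>\theta|C_k|$. The cores are disjoint, so we can pass from $A_l$ to $A_l'$ one core at a time and apply Lemma 8 at each step. This gives

$$|A_l'|\big(\phi(A_l)-\phi(A_l')\big)\ge(\tau_l+\phi(A_l))y_l-\sum_k(\phi(A_l)-\tau_k)x_{kl}-\frac2\theta\sum_{k:\,(k,l)\text{ large}}x_{kl}.$$

By regularity, (5) and $b\le\beta_R-7\theta$,

$$\tau_l+\phi(A_l)\ge1-b-6\theta\ge(1+\theta)Ra,\qquad \phi(A_l)-\tau_k\le3b-1+6\theta\le(1-\theta)a .$$

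Divide by $|A_l'|$ and use $1/|C_l|\le R/|C_k|$. Then

$$\phi(A_l)-\phi(A_l')\ge Ra\Big(\frac{y_l}{|C_l|}-\sum_k\frac{x_{kl}}{|C_k|}\Big)-\frac{5\eta}\theta\,\#\{k:(k,l)\text{ large}\}.$$

Now sum over $l$. For regular $k$ we have $\sum_{l\ne k}x_{kl}=y_k-|B_k\cap U|$. For $k\in I$ we have $\sum_lx_{kl}\le|C_k\setminus U|$. So the terms in parentheses add up to at least $r-s$.

A regular $k$ has $x_{kl}\le\eta|C_k|$, so every large pair has $k\in I$. There are therefore at most $s/\theta\le\delta/\theta$ large pairs, and they cost at most $5\eta\delta/\theta^2=\theta\delta/4$. ∎

To finish, form a clustering from the sets $A_l'$ and the cores $B_k$, $k\in I$, adding all uncovered nodes to one of these $|I|$ cores. That one cluster has $\phi\le1/\gamma$. Since $\mathcal C'$ is within $t$ of optimal, Lemmas 8, 10 and 11 give

$$\frac t\gamma\ge\theta\Xi-\frac{\theta\delta}4-4\varepsilon'|I|-\frac1\gamma .$$

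By Lemma 9, $\theta\delta/4\le4\theta\Xi/15$ and

$$4\varepsilon'|I|\le4\varepsilon'|J|+\frac{1600\,\varepsilon}{\theta^5}\,\Xi\le4\varepsilon'|J|+\frac\theta5\,\Xi .$$

Hence $\theta\Xi/2\le(1+t)/\gamma+4\varepsilon'|J|$. By Lemmas 6 and 9, and since $\gamma\ge\Delta$,

$$\sum_{k\in J}e_k(\mathcal C')\le3\delta\le\frac7\theta\Big(\frac{1+t}\Delta+\frac{16\,\varepsilon|J|}{\theta^2}\Big)\le c_\kappa\Big(\varepsilon|J|+\frac{1+t}\Delta\Big). \qquad∎$$

## Proof of Theorem 3

We use the instance of section 5.1, with $J$ the set of sources. Constants in $O(\cdot)$ do not depend on $N$ or $m$. For any clustering $\mathcal A$,

$$\mathrm{MNCut}(\mathcal A)=K\mu-\mu\sum_{A\in\mathcal A}\|\Pi_G\chi_A\|^2+\Delta F(\mathcal A),\qquad F(\mathcal A)=\sum_{A\in\mathcal A}\frac{\mathrm{dist}(1_A,V)^2}{|A|}.$$

The first sum is at most $m$, with equality if every cluster lies inside a block. So $F(\mathcal C^*)\le F(\mathcal A)$ for every $\mathcal A$ of the latter kind.

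**The distance to $V$.** Fix a set $A$ and a block. Let $\alpha_i=1_{r_i\in A}$, $z_i=|A\cap Z_i|/\rho$ and $u_i=z_i-\sigma\alpha_i$. In this block, the squared distance from $1_A$ to $a1_Z+\sum a_ig_i$ is

$$\sum_i\big[(\alpha_i-a_i)^2+\rho(z_i-a-\sigma a_i)^2+\rho z_i(1-z_i)\big].$$

Its minimum over the $a_i$ and $a$ is

$$\frac{\rho}{1+\sigma^2\rho}\Big[\sum_iu_i^2-\frac1N\Big(\sum_iu_i\Big)^2\Big]+\rho\sum_iz_i(1-z_i).$$

Put $\psi_i=u_i^2+z_i(1-z_i)$. This equals $z_i$ if $\alpha_i=0$, and $(\sigma-1)^2+(2\sigma-1)(1-z_i)$ if $\alpha_i=1$. Let $n_A$, $z_A$ and $\psi_A$ be the sums of the $\alpha_i$, $z_i$ and $\psi_i$ over all blocks. Then

$$\frac\rho{1+\sigma^2\rho}\Big[\psi_A-\frac{(z_A+\sigma n_A)^2}N\Big]\le\mathrm{dist}(1_A,V)^2\le\rho\,\psi_A. \tag{8}$$

**An upper bound.** In each block take the clusters $\{r_1\}$, $Z_1$, and $\{r_i\}\cup Z_i$ for $i\ge2$. By (8),

$$(1+\sigma^2\rho)F(\mathcal C^*)\le m+m\omega(\sigma-1)^2+O(m/N). \tag{9}$$

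**A lower bound.** For each of the $mN$ receivers, let $t_i$ be the fraction of the volume of $Z_i$ that $\mathcal C^*$ separates from $r_i$. Put $\Theta=\frac1N\sum t_i$. We bound the contribution of each $A\in\mathcal C^*$ to the left side of (9).

If $n_A=0$, the contribution is at least $1-z_A/N$. If there are $q$ such clusters, together they contribute at least $q-\Theta$.

Call $A$ *simple* if $n_A=1$ and $z_A\le\sqrt N$. Let $r_i$ be its receiver and let $y=z_A-z_i$. Then $(z_A+\sigma)^2\le2y^2+2(1+\sigma)^2$ and $y-2y^2/N\ge0$. Also $|A|=1+O(N^{-1/2})$. By (8), the contribution is at least

$$\rho\big[(\sigma-1)^2+(2\sigma-1)t_i-O(N^{-1/2})\big].$$

All other clusters contribute at least 0.

Counting receivers gives $\sum_{A:\,n_A\ge1}(n_A-1)=q-m$. So $q\ge m$, and at most $2(q-m)$ receivers share a cluster with another receiver. At most $m\sqrt N$ clusters have $z_A>\sqrt N$. Thus all but $2(q-m)+m\sqrt N$ receivers lie in simple clusters.

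Since $(\sigma-1)^2+(2\sigma-1)t_i\le\sigma^2$, we get

$$(1+\sigma^2\rho)F(\mathcal C^*)\ge q-\Theta+m\omega(\sigma-1)^2+\omega(2\sigma-1)\Theta-2\sigma^2\rho(q-m)-O(m/\sqrt N).$$

For large $N$ we have $2\sigma^2\rho\le1$, so the right side is at least

$$m+m\omega(\sigma-1)^2+c_0\Theta-O(m/\sqrt N).$$

Comparison with (9) gives $\Theta=O(m/\sqrt N)$.

**The errors of the sources.** Let $C_k$ be a source, and let $\Theta_k$ be the part of $\Theta$ that comes from its block. For any $A\in\mathcal C^*$,

$$|A\cap C_k|\le\rho n_A+\omega\Theta_k\le\rho|A|+\omega\Theta_k .$$

As $|C_k|=(1-\zeta)\omega$, it follows that $M_{kA}\le\rho+\Theta_k/(1-\zeta)$. Therefore

$$\sum_{k\in J}e_k(\mathcal C^*)\ge m-m\rho-\frac\Theta{1-\zeta}=m\big(1-O(N^{-1/2})\big).$$

Taking $N$ large completes the proof. ∎

## Proof of Theorem 4

Part (b) was proved in section 5.3. For (a) we use the instance of section 5.2. All $o(1)$ terms refer to $K\to\infty$ with $H$ fixed, and are uniform over clusterings.

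For a set $A$, let $o_A$ be the fraction of its volume made of outliers, and let $m_A=\|\Pi_{\rm body}\chi_A\|^2\le1-o_A$. For any clustering $\mathcal A$ we have $\sum_A\|\Pi_1\chi_A\|^2=1$ and $1-\rho\le\sum_A\|\Pi_Y\chi_A\|^2\le1$. So (4) gives

$$\mathrm{MNCut}(\mathcal A)=(K-1)\mu+\Phi(\mathcal A)+o(1),\qquad \Phi(\mathcal A)=\sum_{A\in\mathcal A}\big[\Delta(1-m_A)+\lambda'o_A\big].$$

For a fixed integer $\nu_0\ge1$ consider the following clustering. One cluster contains all outliers, $Y_1$, and the big nodes of $Y_2,\dots,Y_{\nu_0}$. The small nodes of $Y_2,\dots,Y_{\nu_0}$ are singletons, and each remaining $Y_k$ is a cluster. Comparison with this clustering gives

$$\Phi(\mathcal C^*)\le\frac{\lambda H}{H+\nu_0}+\Delta(\nu_0-1)+o(1). \tag{10}$$

If a cluster $A\in\mathcal C^*$ with $|A|\ge2$ contains the big node of $C_k$, then $e_k(\mathcal C^*)\ge1/2$ for large $K$. Indeed $M_{kA}\le1/|A|$, and every other cluster $A'$ has $M_{kA'}\le\rho+K^{-2}$.

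**Case $\lambda/\Delta<96$.** Take $H=2$ and $\nu_0=1$. We have

$$\Phi(\mathcal C^*)\ge\lambda\sum_Ao_A\ge\frac{2\lambda}{\max_A|A|}.$$

By (10), some cluster has volume at least $3-o(1)$. The outliers and small nodes have total volume $2+o(1)$, so this cluster contains a big node. Hence at least one $C_k$ has error at least $1/2$.

**Case $\lambda/\Delta\ge96$.** Take $H=\lambda/(4\Delta)\ge24$ and $\nu_0=\lceil H\rceil$. Then (10) gives $\Phi(\mathcal C^*)/\Delta\le3H+o(1)$.

Let $\nu$ be the largest number of big nodes in a cluster of $\mathcal C^*$. Every cluster has volume at most $H+\nu+1/K$, so $\sum_Ao_A\ge H/(H+\nu)-o(1)$. At least $\nu-1$ clusters have no big node, and each of them has $m_A=O(K^{-2})$. Since $\lambda'/\Delta=4H-1$,

$$\frac{\Phi(\mathcal C^*)}\Delta\ge\frac{4H^2}{H+\nu}+\nu-2-o(1)=3H+\frac{(\nu-H)^2}{H+\nu}-2-o(1).$$

For large $K$ it follows that $(\nu-H)^2\le3(H+\nu)$. Therefore

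$$\nu\ge H-\sqrt{6H}\ge H/2=\lambda/(8\Delta)\ge12 .$$

The cluster holding these $\nu$ big nodes has volume at least 2. So each of the $\nu$ corresponding clusters of $\mathcal C$ has error at least $1/2$. ∎
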